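# Posterior Covariance Sets the Optimal Speed of Neural Sampling of Binary Variables from Poisson Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling is a plausible mechanism for inference in the brain only if circuits reach the posterior distribution quickly. Simulated cortical microcircuits converge in a time that hardly depends on their size, but it has remained open which inference problems permit such speed. We answer this question for $n$ binary variables with an arbitrary prior, when bounded log-likelihood ratios are encoded linearly in the rates of $n$ Poisson inputs. We measure speed by the time needed to halve the Kullback-Leibler divergence from the posterior after the evidence changes. Let $\chi$ be the largest eigenvalue of the posterior covariance, maximized over the admissible evidence. We prove that the half-life of every network is at least of order $\chi$, regardless of hidden neurons, oscillations or non-reversible dynamics. Conversely, a rhythmic winner-take-all circuit, in general exponentially large, samples the posterior exactly with a half-life of order $1+\chi$, where $\chi$ is now taken over a slightly enlarged set of evidence. Neither the enlargement nor the restriction to binary variables can be dropped. For priors with bounded interactions, if any architecture has a size-independent half-life on every bounded range of evidence, then so do plain Gibbs sampling and an exact local circuit with $n$ neurons. Posteriors with two macroscopically separated modes of non-vanishing weight have an optimal half-life of order $n$.

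## Author Summary

Many features of cortical circuits have been proposed as ways to speed up probabilistic inference. We ask how fast any circuit can be when evidence about binary variables reaches it as noisy firing rates. If the variables are strongly correlated, a tiny coordinated change of the rates changes the correct answer, and the circuit must listen for a long time to notice it. We prove that this is essentially the only limit on speed for circuits of unrestricted size. The limit is attained by a circuit whose current hypothesis slightly facilitates the synapses that support it. If each variable interacts with the others with bounded total strength, a small and simple circuit is already fast at all problem sizes whenever any circuit is.

## Introduction

Whether the brain can carry out Bayesian inference by sampling is largely a question of time. Habenschuss, Jonke and Maass [1] proved that very general models $C$ of cortical microcircuits, driven by Poisson inputs with rates $x$, converge to a unique stationary distribution $p_C(y|x)$. Following [2–5], they proposed to read this distribution as a posterior. Their bound on the convergence time is exponential in the total firing rate of the network. In their simulations, however, marginals converged in a time that was nearly independent of network size. They asked which properties of a circuit determine its speed, and which distributions a circuit can encode.

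Later work identified several mechanisms that accelerate sampling in particular models. These include non-reversible dynamics [6,7], suitable population codes [8], short-term plasticity [9], background oscillations [10] and point process dynamics [11]. Each of these studies concerns a specific circuit. They leave open which posteriors can be reached in size-independent time by *some* circuit. In particular, they leave open whether this is possible for the multimodal distributions that motivated [1].

This article determines the best speed over all circuits, for binary variables and a linear Poisson rate code. It is governed by the largest eigenvalue of the posterior covariance. We first prove a lower bound that assumes nothing about the interior of the network. Our main result is a converse: for every prior there is an exact sampler that meets this bound up to constants and a small enlargement of the range of evidence. This sampler may be very large. We then show that for priors with bounded interactions, size-independent speed on all bounded ranges of evidence never requires more than a local circuit with one neuron per variable.

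The Results section states the theorems and explains their meaning. The Methods section follows the same order, gives the proofs, and identifies the ideas taken from earlier work.

## Results

### Bayesian inference from input rates

Let $p$ be any prior on $y\in\{0,1\}^n$. Zero probabilities are allowed, so hard constraints and one-hot codes for categorical variables are included. Evidence is a vector $h\in\mathbb R^n$ of log-likelihood ratios, and the posterior is

$$\pi_h(y)=p(y)\,e^{h\cdot y-\psi(h)}, \tag{1}$$

where $\psi(h)$ normalizes. Input neuron $i$ emits an independent Poisson spike train with rate

$$x_i=r+h_i .$$

Here $r$ is a baseline rate, and the unit of time is chosen so that the slope of the code is 1. As in [1], the evidence consists of the rates, which the network can access only through spikes. The admissible evidence forms a set $H\subseteq[-r/2,r/2]^n$ that is the closure of a nonempty open set, for example a box.

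Let $\Sigma_h$ be the covariance matrix of $y$ under $\pi_h$, and let $\lambda(h)$ be its largest eigenvalue. We call

$$\chi(H)=\sup_{h\in H}\lambda(h)$$

the *susceptibility* of the inference problem. It is at most $1/4$ for independent variables, and at most $n/4$ in general. We write $H^\delta$ for the set of vectors that differ from some $h\in H$ by at most $\delta$ in each coordinate.

A *network* is any system whose output $y(t)$ is a function of its initial state, its internal noise and the input spikes up to time $t$. The initial state and the noise are independent of these spikes, and their laws do not depend on the current evidence. The network may be designed for $p$ and $H$, may have any number of hidden neurons, and may follow a clock.

Let $D(\cdot\|\cdot)$ denote the Kullback-Leibler divergence. A network has *half-life* at most $T$ on $H$ if for each $h\in H$ there is an initial distribution, "adapted to $h$", with the following property. If any evidence $h'\in H$ is presented from time 0 on, then the law $q_t$ of $y(t)$ satisfies

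$$D(q_t\|\pi_{h'})\le \tfrac12 D(\pi_h\|\pi_{h'})\qquad\text{for all }t\ge T. \tag{2}$$

For $h'=h$ this says that the network samples the posterior exactly. In our constructions the adapted distribution is the stationary one, taken at the start of a cycle if the network is rhythmic. We denote by $T^*(H)$ the infimum of the half-life over all networks with the Poisson inputs above.

### A speed limit for all networks

The lower bound uses only one property. Fix an initial distribution, and let $q_t^h$ be the law of $y(t)$ under evidence $h$. We say that the network has *information rate* $F$ if, for every initial distribution,

$$D(q_t^{h'}\|q_t^{h})\le \tfrac12Ft\,|h'-h|^2\qquad\text{for all }h,h'\in H,\ t\ge 0, \tag{3}$$

where $|\cdot|$ is the Euclidean norm. Every network with the Poisson inputs above satisfies (3) with $F=2/r$. Inequality (3) also holds if evidence enters as a noiseless current of bounded gain into stochastic neurons with bounded rates (see Methods). Theorems 1 and 3 cover such networks as well.

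The *marginal error* of a distribution is the root mean square difference between its $n$ marginal probabilities and those of the posterior.

**Theorem 1 (Speed limit).** *Consider any network with information rate $F$ on $H$.*

*(a) Its half-life is at least $\chi(H)/(12F)$.*

*(b) Suppose that $H$ contains the Euclidean ball of radius $\delta$ around $h$, and that $\lambda(h)>15/\delta^2$. If, from a fixed initial distribution, the output at time $T$ is within total variation distance $1/4$ of the posterior for all evidence in $H$, then $T\ge\lambda(h)/(240F)$.*

*(c) Suppose that $H$ contains the ball of radius $n^{-1/2}$ around $h$. For every initial distribution and every time $t$, some evidence in this ball gives a marginal error of at least $\frac14\big(\lambda(h)/n-\sqrt{Ft/n}\big)$.*

Part (b) shows that the limit also applies to approximate samplers. Part (c) shows that when $\lambda(h)$ is of order $n$, the limit is visible in the marginals of single neurons, which were the main quantity monitored in [1].

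### A rhythmic circuit that attains the speed limit

Theorem 1 rests on the difficulty of distinguishing just two inputs. A sampler has a much harder task, since it must produce the correct joint distribution of $n$ variables from $n$ noisy channels. For example, estimating the rates and inserting the estimates into (1) generally gives a biased result. The following circuit removes this bias through feedback.

The circuit $C_s$ is a stochastic winner-take-all (WTA) circuit [12] with one neuron for each hypothesis in the support of $p$. It runs in cycles of length $s+1$, and its output $y$ is the last winner.

1. During a cycle, each spike of input neuron $i$ is transmitted with probability $(s+y_i)/(s+1)$. Let $N_i$ count the transmitted spikes.
2. At the end of the cycle, a new winner $y'$ is drawn with probability proportional to
$$p(y')\exp\Big(\sum_i(\theta N_i-r)\,y'_i\Big),\qquad \theta=\log(1+1/s). \tag{4}$$
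The counts are then reset.

Thus the neurons integrate transmitted spikes linearly with weight $\theta$, and the current winner facilitates its supporting synapses by the factor $e^\theta$. The counts play the role of the Poisson auxiliary variables of Zhang and De Sa [13].

**Theorem 2 (Exact sampling at the speed limit).** *Let $p$ be any prior on $\{0,1\}^n$ and let $0<\delta\le1$. Choose $\Lambda\ge\max\{\chi(H^\delta),\,2/\delta^2\}$ and $s=6r\Lambda$. Then the following hold for every $h\in H$.*

*(a) The stationary distribution of the output of $C_s$ is exactly $\pi_h$.*

*(b) For every initial distribution of the output, each cycle reduces the divergence from $\pi_h$ by at least one half.*

*(c) From any initial state, after $k\ge1$ complete cycles, the divergence is at most $2^{-k}n/(4\Lambda)$ and the marginal error is at most $2^{-(k+1)/2}$.*

*Together with Theorem 1 this gives*

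$$\frac{r}{24}\,\chi(H)\ \le\ T^*(H)\ \le\ 6r\max\{\chi(H^\delta),\,2/\delta^2\}+1. \tag{5}$$

The constants in (5) depend neither on $n$ nor on the prior. If $\chi(H^\delta)$ stays bounded as $n$ grows, marginals converge from every initial state in size-independent time. By (c), the joint distribution is within total variation distance $1/4$ of the posterior as soon as $2^k\ge 2n/\Lambda$. Thus the corresponding upper bound for Theorem 1(b) costs only an additional logarithmic factor.

### For bounded interactions, size-independent speed does not depend on the architecture

The circuit $C_s$ may have exponentially many neurons. We now consider priors for which this can be avoided.

For a strictly positive prior, let $u_i(y)$ be the log-odds of $y_i=1$ given the other variables. Let $W_{ij}$ be the largest absolute change of $u_i$ caused by flipping $y_j$. The prior has *interactions bounded by* $B\ge1$ if

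$$|u_i(y)|\le B\quad\text{and}\quad \sum_jW_{ij}\le B\qquad\text{for all }i,y.$$

This class contains Boltzmann distributions with bounded biases and bounded total absolute weight per neuron. It also contains graphical models with bounded degree and bounded log-factors. The constant $B$ need not be small, so phase transitions are allowed.

We compare arbitrary networks with two simple ones. Let $\sigma$ be the logistic function.

- In the *Gibbs sampler*, each neuron is updated at rate 1 and then takes the value 1 with probability $\sigma(u_i(y)+h_i)$. It receives $h$ as a noiseless current.
- The *local circuit* receives only the Poisson inputs and needs no rhythm. A spike of input $i$ is transmitted with probability $(1+y_i)/2$. Each transmitted spike leaves a trace with an exponentially distributed lifetime of mean 2. Neuron $i$ is updated at rate 1 and then takes the value 1 with probability $\sigma(u_i(y)-r+N_i\log2)$, where $N_i$ is its current number of traces.

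Write $H_R=[-R,R]^n$.

**Theorem 3 (Independence of the architecture).** *Let $p$ have interactions bounded by $B$. Let $R>0$, $r\ge2R$ and $R'=2R+B+\log(2B)+1$. The local circuit samples $\pi_h$ exactly for all $h\in H_R$. Both it and the Gibbs sampler have half-life at most*

$$\exp\big(c\max\{1,\chi(H_{R'})\}\big)$$

*on $H_R$, where $c$ depends only on $B$, $R$ and $r$. Consequently, for a sequence of priors with a common bound $B$, the following are equivalent:*

*(i) For every $R$, there are networks whose information rate and half-life on $H_R$ are bounded in $n$.*

*(ii) For every $R$, the susceptibility $\chi(H_R)$ is bounded in $n$.*

*(iii) For every $R$, the local circuit with $r=2R$ has bounded half-life on $H_R$.*

*(iv) For every $R$, the Gibbs sampler has bounded half-life on $H_R$.*

There is also a consequence for approximate samplers. Suppose that some network with bounded information rate comes within total variation distance $1/4$ of the posterior in time $O(\log n)$, for all evidence in $H_{R'+1}$. Theorem 1(b) then gives $\chi(H_{R'})=O(\log n)$. Hence the Gibbs sampler has a half-life on $H_R$ that is polynomial in $n$.

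### Multimodal and ferromagnetic distributions

In two important cases the bounds in (5) agree up to constant factors, with no enlargement of $H$.

**Corollary 1 (Multimodal posteriors).** *Let $n\ge8$. Suppose that for some $h\in H$ two disjoint sets of states each have posterior probability at least $\alpha$, and that their conditional means are at Euclidean distance at least $\kappa\sqrt n$. Then*

$$\frac{\alpha\kappa^2}{48}\,rn\le T^*(H)\le\frac32\,rn+1 .$$

**Corollary 2 (Ferromagnetic priors).** *Let $p(y)\propto\exp\sum_{i<j}J_{ij}(2y_i-1)(2y_j-1)$ with arbitrary $J_{ij}\ge0$. If $0\in H$ and $r\ge1$, then*

$$\frac{r}{24}\lambda(0)\le T^*(H)\le52\,r\lambda(0).$$

For ferromagnetic priors the optimal speed can therefore be read off from the covariance of spontaneous activity.

The optimal circuit for a multimodal prior need not be large. If $p$ is a mixture of $M$ product distributions, then so is (4). The selection step can then be carried out by a WTA circuit with $M$ nonlinear neurons, followed by $n$ conditionally independent output neurons.

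### Limits of the characterization

Theorem 2 assumes binary variables and a margin $\delta$ around $H$. Both assumptions are needed.

**Proposition 1.** *Fix $r\ge2$.*

*(a) For $H=[-1,0]^n$ there are priors on $\{0,1\}^n$ with $\chi(H)\le1$ and $T^*(H)=\Omega(\sqrt n)$.*

*(b) For $n\ge16$ there is a prior on $\{-1,0,1\}^n$ whose posteriors (1) satisfy $\chi(\mathbb R^n)\le3$, but for which every network needs time at least $r\sqrt n/17$ to come within total variation distance $1/4$ for all $h\in H_1$, from a fixed initial distribution.*

For binary variables, the covariance bound in (b) would give convergence in time $O(\log n)$. So the converse to the speed limit is a special property of all-or-none variables.

## Discussion

### Which posteriors can be sampled in size-independent time?

The picture proposed in [1] combines three features: the stationary distribution is a posterior, it is multimodal, and it is reached in a time that does not depend on size. Corollary 1 shows that these features are incompatible when the modes differ in a fixed fraction of the variables and each variable receives evidence at a bounded rate. This does not contradict the simulations of [1], which used a fixed number of inputs and did not prescribe a posterior.

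The obstacle is milder than the exponential slowing down familiar from Gibbs sampling. The optimal half-life is at most linear in $n$. It can be reduced further by supplying more input spikes, since pooling $M$ input neurons per variable divides $T^*$ by $M$.

### The role of non-reversibility and oscillations

Theorem 3 limits what the mechanisms of [6–11] can achieve for binary priors with bounded interactions, as long as the information rate stays bounded. They may improve constants. They may also reduce a time that is exponential in $\chi$ to one that is linear in $\chi$, as the rhythmic circuit does. They cannot enlarge the class of such priors that admit size-independent inference on all bounded ranges of evidence.

### Experimentally testable predictions

Theorem 1 relates three quantities: the Fisher information rate of the input, the largest eigenvalue of the covariance of the sampled variables, and the adaptation time. An exact sampler must satisfy $FT\ge\lambda/12$. The relevant stimulus change is a small one along the leading principal component of the fluctuations.

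Theorem 2 suggests a function for feedback from a percept onto its own evidence, which has also been derived from sampling in hierarchical models [14]. Such feedback may look like a confirmation bias, but in $C_s$ it makes the sampler exact. Its relative strength $1/s$ is inversely proportional to the integration time.

### Open problems

Our bounds concern the worst case over $H$, and the upper bounds concern a linear rate code. The constant $c$ in Theorem 3 is large, so that theorem describes scaling with $n$ and does not predict times in milliseconds. We do not know which quantity replaces $\chi$ for graded variables, or the optimal speed of circuits of a prescribed size.

### Conclusion

For binary variables and linearly rate-coded evidence, the best attainable speed of sampling is determined by the posterior covariance on and near the range of evidence. This provides a benchmark for any proposed circuit model in this setting.

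## Methods

### Notation and information rate

We write $m(\nu)$ for the mean of a distribution $\nu$, and $m_h=m(\pi_h)$. Then $\nabla\psi(h)=m_h$ and $\nabla^2\psi(h)=\Sigma_h$. Total variation distance takes values in $[0,1]$ and satisfies Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$.

For $a,b>0$ put $d(a\|b)=a\log(a/b)-a+b$. This is the divergence between Poisson distributions with means $a$ and $b$. Taylor's formula gives

$$d(a\|b)\le\frac{(a-b)^2}{2\min(a,b)},\qquad d(a\|b)\le\tfrac12\max(a,b)\log^2\frac ab. \tag{6}$$

The input spike trains on $[0,t]$ under $h'$ and $h$ have divergence $t\sum_id(x_i'\|x_i)\le t|h'-h|^2/r$. The data processing inequality therefore gives (3) with $F=2/r$.

Now suppose instead that each $h_i$ acts directly on its own group of at most $M$ stochastic neurons. Assume that their rates $\rho_k$ are at most $\hat\rho$, and that $\log\rho_k$ is $g$-Lipschitz in $h_i$ for every network history. The divergence between trajectory laws is $\mathbb E\int_0^t\sum_kd(\rho'_k\|\rho_k)$, so (6) gives $F=M\hat\rho g^2$. The same argument, applied to flip rates, gives $F=1$ for the Gibbs sampler.

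### Proof of Theorem 1

Let $v$ be a unit eigenvector of $\Sigma_h$ with eigenvalue $\lambda=\lambda(h)$, and put $f(y)=v\cdot y$.

**Part (a).** By continuity it suffices to consider $h$ in the interior of $H$. Start from the distribution adapted to $h$, so that $q_T^h=\pi_h$. Let $h'=h+\varepsilon v$ and $q=q_T^{h'}$. By (3) and (2),

$$D(q\|\pi_h)\le\tfrac12FT\varepsilon^2,\qquad D(q\|\pi_{h'})\le\tfrac12D(\pi_h\|\pi_{h'})=\tfrac14\lambda\varepsilon^2+O(\varepsilon^3).$$

Hence $q$ is carried by the support of $p$ and differs from $\pi_h$ by $O(\varepsilon)$. On this finite support define $\|\mu\|_*^2=\sum_y\mu(y)^2/\pi_h(y)$. Any two of the distributions $q,\pi_h,\pi_{h'}$ satisfy $D(\mu\|\mu')=\frac12\|\mu-\mu'\|_*^2+O(\varepsilon^3)$. As $\varepsilon\to0$, the triangle inequality gives

$$\sqrt\lambda\le\sqrt{FT}+\sqrt{\lambda/2}.$$

The claim follows because $(1-2^{-1/2})^2>1/12$.

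**Part (b).** Let $h_\pm=h\pm\varepsilon v$ with $\varepsilon=\min\{\delta,1/(4\sqrt{FT})\}$. By (3) and Pinsker's inequality, the outputs under $h_+$ and $h_-$ are within total variation distance $1/4$. The two posteriors are therefore within distance $3/4$, and

$$\tfrac14\le\sum_y\sqrt{\pi_{h_+}(y)\pi_{h_-}(y)}=\big(\mathbb E_{\pi_h}e^{\varepsilon f}\;\mathbb E_{\pi_h}e^{-\varepsilon f}\big)^{-1/2}.$$

With an independent copy $f'$ of $f$, this yields $16\ge\mathbb E\cosh(\varepsilon(f-f'))\ge1+\varepsilon^2\lambda$. Thus $\varepsilon^2\le15/\lambda<\delta^2$. It follows that $\varepsilon^2=1/(16FT)$, and hence $T\ge\lambda/(240F)$.

**Part (c).** The values of $f$ lie in an interval of length $\sqrt n$. Let $g(\varepsilon)$ be the variance of $f$ under $\pi_{h+\varepsilon v}$. Its derivative is the third central moment, so $|g'|\le\sqrt n\,g$ and $g(\varepsilon)\ge\lambda e^{-\varepsilon\sqrt n}$. For $h'=h+v/\sqrt n$ we obtain

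$$v\cdot(m_{h'}-m_h)=\int_0^{1/\sqrt n}g(\varepsilon)\,d\varepsilon\ge\frac{\lambda}{2\sqrt n}.$$

By (3) and Pinsker's inequality, the means of $f$ under $q_t^{h}$ and $q_t^{h'}$ differ by at most $\frac12\sqrt{Ft}$. If both marginal errors are at most $\eta$, then $\lambda/(2\sqrt n)\le2\eta\sqrt n+\frac12\sqrt{Ft}$. This is the claim. ∎

### Proof of Theorem 2

The difficulty is that the counts $N_i$ are unbounded. For large $n$, some of them are far from their means in almost every cycle. The distribution (4) is then a posterior for evidence far outside $H^\delta$, where we know nothing about the covariance. We avoid this by comparing the counts with a noisy binary copy of $y$, whose posteriors always remain inside $H^\delta$.

**Lemma 1.** *Suppose that $\lambda(g)\le\Lambda$ whenever $\|g-h\|_\infty\le1/\Lambda$. Then every distribution $\nu$ on $\{0,1\}^n$ satisfies*

$$|m(\nu)-m_h|^2\le2\Lambda\,D(\nu\|\pi_h).$$

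**Proof:** Put $\Delta=m(\nu)-m_h$ and $w=\Delta/\Lambda$, so that $\|w\|_\infty\le1/\Lambda$. By Taylor's formula for $\psi$,

$$0\le D(\nu\|\pi_{h+w})=D(\nu\|\pi_h)-w\cdot m(\nu)+\psi(h+w)-\psi(h)\le D(\nu\|\pi_h)-w\cdot\Delta+\tfrac\Lambda2|w|^2 .$$

The last two terms add up to $-|\Delta|^2/(2\Lambda)$. ∎

Let $V_\ell$ be the channel that produces $z\in\{0,1\}^n$ from $y$ by flipping each bit independently with probability $1/(1+e^\ell)$. If $y\sim\pi_h$, then the conditional law of $y$ given $z$ is

$$\pi^z=\pi_{h+\ell(2z-\mathbf 1)}. \tag{7}$$

Let $\nu^z$ be the corresponding conditional law when $y\sim\nu$. The chain rule gives

$$D(\nu\|\pi_h)=D(\nu V_\ell\|\pi_hV_\ell)+\mathbb E_{z\sim\nu V_\ell}\,D(\nu^z\|\pi^z). \tag{8}$$

**Lemma 2 (Contraction under bit flips).** *Suppose that $\lambda(g)\le\Lambda$ whenever $\|g-h\|_\infty\le\ell+1/\Lambda$. Put $\varphi(\ell)=\frac12(e^{2\ell}-1-2\ell)$. Then every $\nu$ satisfies*

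$$D(\nu V_\ell\|\pi_hV_\ell)\le\big(1-e^{-\Lambda\varphi(\ell)}\big)D(\nu\|\pi_h).$$

**Proof:** We may assume that $D_0=D(\nu\|\pi_h)$ is finite. For $0\le\eta\le\ell$ put $G(\eta)=D(\nu V_\eta\|\pi_hV_\eta)$. Then $G$ is continuous and $G(0)=0$. Below, expectations are over $z\sim\nu V_\eta$, and conditional laws refer to $V_\eta$.

The channel $V_\eta$ results from flipping each bit at rate 1 for a time $t$ with $e^{-2t}=\tanh(\eta/2)$. Hence $d\eta/dt=-2\sinh\eta$. Let $z^{(i)}$ be $z$ with bit $i$ flipped, and define

$$a_i(z)=\frac{\nu V_\eta(z^{(i)})}{\nu V_\eta(z)},\qquad b_i(z)=\frac{\pi_hV_\eta(z^{(i)})}{\pi_hV_\eta(z)},\qquad L(z)=\log\frac{\nu V_\eta(z)}{\pi_hV_\eta(z)}.$$

The master equation gives $dG/dt=\sum_i\mathbb E[(a_i-1)L-(b_i-1)]$. The substitution $z\mapsto z^{(i)}$ shows that $\mathbb Ea_i=1$ and $\mathbb EL=\mathbb E[a_iL(z^{(i)})]$. Since $L(z^{(i)})-L(z)=\log(a_i/b_i)$, we obtain

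$$-\frac{dG}{dt}=\sum_i\mathbb E\,d(a_i\|b_i). \tag{9}$$

The ratio $a_i(z)$ is the expectation under $\nu^z$ of the function that equals $e^{-\eta}$ if $y_i=z_i$ and $e^{\eta}$ otherwise. The ratio $b_i(z)$ is the expectation of the same function under $\pi^z$. Both are therefore at least $e^{-\eta}$, and

$$|a_i-b_i|=2\sinh\eta\;|m_i(\nu^z)-m_i(\pi^z)| .$$

We insert this into (9) and use (6). By (7), Lemma 1 applies to every $\pi^z$. Together with (8) this yields

$$G'(\eta)\le e^{\eta}\sinh\eta\;\mathbb E|m(\nu^z)-m(\pi^z)|^2\le\Lambda(e^{2\eta}-1)\big(D_0-G(\eta)\big).$$

Integration gives $D_0-G(\ell)\ge e^{-\Lambda\varphi(\ell)}D_0$. ∎

Let $Q$ be the channel from $y$ to the counts $N$ of one cycle. Given $y$, the $N_i$ are independent Poisson variables with means $x_i(s+y_i)$.

**Lemma 3 (Comparison of channels).** *If $e^{x_i/s}-1\le4\tanh^2(\ell/2)$ for all $i$, then all distributions $\nu,\pi$ on $\{0,1\}^n$ satisfy*

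$$D(\nu Q\|\pi Q)\le D(\nu V_\ell\|\pi V_\ell).$$

**Proof:** Consider first one coordinate, with input rate $x$. Let $Q^\alpha$ and $V^\alpha$ be the output laws of the two channels when the bit equals 1 with probability $\alpha$. The function $\alpha\mapsto D(Q^\alpha\|Q^\beta)$ and its first derivative vanish at $\alpha=\beta$. Its second derivative is

$$\sum_k\frac{(Q^1(k)-Q^0(k))^2}{Q^\alpha(k)} .$$

This expression is convex in $\alpha$. It equals $e^{x/s}-1$ at $\alpha=0$ and $e^{x/(s+1)}-1$ at $\alpha=1$. Therefore

$$D(Q^\alpha\|Q^\beta)\le\tfrac12(e^{x/s}-1)(\alpha-\beta)^2\le2\tanh^2(\ell/2)(\alpha-\beta)^2\le D(V^\alpha\|V^\beta), \tag{10}$$

where the last step is Pinsker's inequality.

Now replace $Q$ by $V_\ell$ one coordinate at a time. For coordinate $i$, split the divergence by the chain rule into that of the other outputs and that of output $i$ given the others. The first term does not depend on the channel used at $i$. The second term is an average of $D(Q^\alpha\|Q^\beta)$ before the replacement and of $D(V^\alpha\|V^\beta)$ after it. Here $\alpha$ and $\beta$ are the conditional probabilities of $y_i=1$ given the other outputs, under $\nu$ and $\pi$ respectively. By (10), no replacement decreases the divergence. ∎

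**Exactness.** If $y\sim\pi_h$, the joint law of $y$ and $N$ is

$$\pi_h(y)\prod_i e^{-x_i(s+y_i)}\frac{\big(x_i(s+y_i)\big)^{N_i}}{N_i!}. \tag{11}$$

Since $h_i-x_i=-r$ and $(s+y_i)^{N_i}=s^{N_i}e^{\theta N_iy_i}$, the conditional law of $y$ given $N$ is (4). In particular, it does not depend on $h$. The selection step thus maps $\pi_hQ$ to $\pi_h$, so $\pi_h$ is stationary. Uniqueness follows from part (c).

**Contraction.** Choose $\ell=(3\Lambda)^{-1/2}$. Since $\Lambda\ge2/\delta^2\ge2$, we have $\ell\le\delta/2$ and $1/\Lambda\le\delta/2$. Hence Lemma 2 applies. For $\ell\le1/2$ we have $\varphi(\ell)\le2(e-2)\ell^2$, so $\Lambda\varphi(\ell)<0.48<\log2$.

Next, $x_i\le3r/2$ gives $x_i/s\le1/(4\Lambda)\le1/8$. Therefore

$$e^{x_i/s}-1\le\frac{0.27}{\Lambda}<\frac{0.32}{\Lambda}\le\ell^2\Big(1-\frac{\ell^2}{12}\Big)^2\le4\tanh^2\frac\ell2 ,$$

and Lemma 3 applies as well. Let $\nu'$ be the output law one cycle after $\nu$. By data processing and the two lemmas,

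$$D(\nu'\|\pi_h)\le D(\nu Q\|\pi_hQ)\le D(\nu V_\ell\|\pi_hV_\ell)\le\tfrac12D(\nu\|\pi_h).$$

This proves (b) and the upper bound in (5).

**Arbitrary initial states.** By (6), the count distributions of any two states have divergence at most $\sum_ix_i/(2s)\le n/(8\Lambda)$. By convexity the same bound holds for $D(\nu Q\|\pi_hQ)$, and hence for the output after one cycle. Part (b) now gives the divergence bound in (c), and Lemma 1 gives the marginal error. ∎

**Bounded rates and bounded memory.** The instantaneous selection in $C_s$ is an idealization. To meet the assumptions of [1], add to each cycle a selection phase of length 1, signaled by a periodic input. In this phase each WTA neuron fires at $\hat\rho$ times its probability under (4), until the first spike occurs. If no neuron fires, a fixed default state is used in the next cycle. All rates are then bounded, and the memory spans at most two cycles. A selection fails with probability $e^{-\hat\rho}$. Coupling the last $k$ cycles with $C_s$ shows that the total variation bound obtained from (c) increases by at most $ke^{-\hat\rho}$.

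### Proof of Theorem 3

When two joint laws are fixed, we write $D(U|V)$ for the divergence between their conditional laws of $U$ given $V$, averaged under the first law. We write $y_{-i}$ for all coordinates except $i$. We use two published inequalities.

*Marton's inequality* ([15], Theorem 2 of the arXiv version). Let $\pi$ be a distribution on $\{0,1\}^n$ with $\pi(y_i|y_{-i})\ge\alpha>0$ for all $i$ and $y$. Let $A$ be a matrix with zero diagonal such that flipping $y_j$ changes $\pi(y_i=1|y_{-i})$ by at most $A_{ij}$. If its operator norm satisfies $\|A\|<1$, then for all $\nu$,

$$D(\nu\|\pi)\le\frac{2}{\alpha(1-\|A\|)^2}\sum_iD(y_i|y_{-i}).$$

*Wu's inequality* [16]. If $N$ is Poisson with mean $a$, and $f>0$ satisfies $\mathbb Ef(N)=1$, then

$$\mathbb E[f(N)\log f(N)]\le a\,\mathbb E\Big[\big(f(N+1)-f(N)\big)\log\frac{f(N+1)}{f(N)}\Big].$$

Throughout this section let $h\in H_R$, $\Lambda=\max\{1,\chi(H_{R'})\}$ and $\ell=R+B+\log(2B)$.

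**Lemma 4.** *With $K=8(1+e^{\ell+R+B})e^{\Lambda\varphi(\ell)}$, every $\nu$ satisfies*

$$D(\nu\|\pi_h)\le K\sum_iD(y_i|y_{-i}).$$

**Proof:** Since $R+\ell+1/\Lambda\le R'$, Lemma 2 and (8) give

$$D(\nu\|\pi_h)\le e^{\Lambda\varphi(\ell)}\,\mathbb E\,D(\nu^z\|\pi^z).$$

Under $\pi^z$, the log-odds of $y_i$ are $u_i(y)+h_i+\ell(2z_i-1)$. Their sign does not depend on $y$, and their absolute value lies between $\log(2B)$ and $\ell+R+B$. In this range $\sigma'\le1/(2B)$, so we may take $A=W/(2B)$. The matrix $W$ is symmetric, because its entries are maximal mixed second differences of $\log p$. Hence $\|A\|\le1/2$, and Marton's inequality gives

$$\mathbb E\,D(\nu^z\|\pi^z)\le8(1+e^{\ell+R+B})\sum_iD(y_i|y_{-i},z).$$

Finally, $D(y_i|y_{-i},z)\le D(y_i,z|y_{-i})=D(y_i|y_{-i})$, because $z$ has the same law given $y$ under both distributions. ∎

**The Gibbs sampler.** By convexity, resampling $y_i$ at rate 1 reduces the divergence at a rate of at least $D(y_i|y_{-i})$. By Lemma 4 the divergence decays at least as fast as $e^{-t/K}$. The half-life is therefore at most $K\log2$.

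**Exactness of the local circuit.** Let $\mu_h$ be the law (11) with $s=1$. Given $y$, traces at synapse $i$ are created at rate $x_i(1+y_i)/2$, and each disappears at rate $1/2$. This process is reversible for the conditional law of $N_i$ under $\mu_h$. By (4), a neuron update resamples $y_i$ from its conditional law under $\mu_h$. Hence $\mu_h$ is stationary, and its $y$-marginal is $\pi_h$.

**Lemma 5.** *Put $\beta=e^{-3r}/(1+e^{B+R})$. The divergence of the state $(y,N)$ of the local circuit from $\mu_h$ decays at least as fast as $e^{-t/K'}$, where $K'=2+8K/\beta$.*

**Proof:** Compare an arbitrary law of $(y,N)$ with $\mu_h$. Put $Y_i=D(y_i|y_{-i},N)$ and $S_i=D(N_i|y,N_{-i})$. Updates of neuron $i$ dissipate divergence at a rate of at least $Y_i$. By Wu's inequality, its traces do so at a rate of at least $S_i/2$. It therefore suffices to show that

$$D(y,N)\le(1+4K/\beta)\sum_i(Y_i+S_i). \tag{12}$$

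By convexity, $D(U|V)\le D(U|V,V')$ whenever $U$ and $V'$ are independent given $V$ under $\mu_h$. With the chain rule and Lemma 4, this gives

$$D(y,N)=D(y)+D(N|y)\le K\sum_iD(y_i|y_{-i},N_{-i})+\sum_iS_i. \tag{13}$$

Fix $i$ and condition on $(y_{-i},N_{-i})$. Let $f(a,k)$ be the density of the law of $(y_i,N_i)$ with respect to its law under $\mu_h$. Let $f_a$ and $f_*$ be the conditional means of $f$ under $\mu_h$ given $y_i=a$ and given $N_i=0$, respectively. Let $w_a$ be the probability of $y_i=a$ under $\mu_h$.

The divergence for $y_i$ alone is at most the corresponding chi-square divergence, which is

$$w_0w_1(f_1-f_0)^2\le\big(\sqrt{f_1}-\sqrt{f_0}\big)^2 .$$

Here we used $w_0f_0+w_1f_1=1$ and the Cauchy-Schwarz inequality. We now pass from $f_1$ to $f_0$ through $f(1,0)$, $f_*$ and $f(0,0)$:

$$\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le4\sum_{a}\big(\sqrt{f(a,0)}-\sqrt{f_a}\big)^2+4\sum_a\big(\sqrt{f(a,0)}-\sqrt{f_*}\big)^2 .$$

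Both states $(a,0)$ have probability at least $\beta$ under $\mu_h$. Moreover, $D(\mu\|\mu')\ge\sum(\sqrt\mu-\sqrt{\mu'})^2$ for all distributions. So the first sum is at most $1/\beta$ times the divergence of $N_i$ given $y_i$. Likewise, the second is at most $1/\beta$ times that of $y_i$ given $N_i$. Averaging over the conditioning gives $D(y_i|y_{-i},N_{-i})\le4(S_i+Y_i)/\beta$. With (13), this proves (12). ∎

**Half-life of the local circuit.** It remains to compare the initial divergence of the full state with that of the output. For $h,h'\in H_R$, the chain rule and (6) give

$$D(\mu_h\|\mu_{h'})\le D(\pi_h\|\pi_{h'})+\tfrac2r|h-h'|^2. \tag{14}$$

We bound the last term through a lower bound on the covariance. For $g\in H_R$ let $\xi_i=y_i-\sigma(u_i(y)+g_i)$. Under $\pi_g$, the variable $\xi_i$ is orthogonal to every function of $y_{-i}$. Hence for every unit vector $v$,

$$\operatorname{Cov}(v\cdot y,\,v\cdot\xi)=\sum_iv_i^2\,\mathbb E\xi_i^2\ge\sigma'(B+R).$$

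For $j\ne i$, setting $y_i$ to zero changes $\xi_j$ by at most $W_{ij}/4$. Therefore $|\mathbb E\xi_i\xi_j|\le W_{ij}/4$, and $\operatorname{Var}(v\cdot\xi)\le(1+B)/4$. By the Cauchy-Schwarz inequality, all eigenvalues of $\Sigma_g$ are at least $\gamma=4\sigma'(B+R)^2/(1+B)$.

Taylor's formula for $\psi$ now gives $D(\pi_h\|\pi_{h'})\ge\frac\gamma2|h-h'|^2$. By (14), Lemma 5 and data processing, the half-life is at most $K'\log(2+8/(r\gamma))$. Since $\Lambda\ge1$, both half-lives are at most $e^{c\Lambda}$ for a suitable $c=c(B,R,r)$.

**The equivalence.** Theorem 1(a) shows that (i) implies (ii). The bounds just proved show that (ii) implies (iii) and (iv). Each of these implies (i), because the two networks have information rates $2/r$ and $1$. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, project $y$ onto the direction between the two conditional means. The variance of this projection is at least $\alpha\kappa^2n/2$, which gives the lower bound. For the upper bound, $\lambda(g)\le\operatorname{tr}\Sigma_g\le n/4$ for all $g$. We can thus apply Theorem 2 with $\delta=1$ and $\Lambda=n/4$.

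For Corollary 2 we use the inequality of Ding, Song and Sun ([17], Corollary 1.3): in a ferromagnetic Ising model with arbitrary external fields, each covariance is at most its value at zero field. These covariances are nonnegative by the FKG inequality. Thus $0\le\Sigma_g\le\Sigma_0$ entrywise, and so $\chi(\mathbb R^n)=\lambda(0)\ge1/4$. The claim follows from Theorem 1(a) and from Theorem 2 with $\delta=1$ and $\Lambda=8\lambda(0)$. ∎

### Proof of Proposition 1

**Part (a).** Let $p(\mathbf 1)=1/n$ and $p(\mathbf 0)=1-1/n$. On $H$ we have $\lambda(h)\le n\pi_h(\mathbf 1)\le1$.

Consider a network with half-life at most $T$, adapted to $h=0$, and present $h'=-\varepsilon\mathbf 1/\sqrt n$. At $\varepsilon=0$, the derivative of $\pi_{h'}(\mathbf 1)$ has absolute value $n^{-1/2}(1-1/n)$. By the expansion in the proof of Theorem 1(a), the derivative of $q_T^{h'}(\mathbf 1)$ is at least $1-2^{-1/2}$ times as large in absolute value.

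This second derivative equals $\mathbb E[1_{\{y(T)=\mathbf 1\}}S]$, where $S=(nrT-M)/(r\sqrt n)$ and $M$ is the total number of input spikes. By Hölder's inequality its absolute value is at most

$$n^{-3/4}(\mathbb ES^4)^{1/4}=n^{-3/4}\Big(\frac{3T^2}{r^2}+\frac{T}{nr^3}\Big)^{1/4}.$$

Comparing the two bounds gives $T=\Omega(\sqrt n)$.

**Part (b).** Give probability $9/10$ to $\mathbf 0$, and spread the rest uniformly over $\{-1,1\}^n$. Put $Z=\prod_i\cosh h_i$, $P=Z/(9+Z)$ and $\tau_i=\tanh h_i$. Then $\pi_h(\mathbf 0)=1-P$ and

$$\Sigma_h=P\operatorname{diag}(1-\tau_i^2)+P(1-P)\,\tau\tau^{\mathsf T}.$$

Since $Z\ge e^{|\tau|^2/2}$, we have $\lambda(h)\le1+|\tau|^2\min\{1/4,\,9e^{-|\tau|^2/2}\}\le3$.

Now let $h_i=\pm4/\sqrt n$ with independent fair signs. Because $\log\cosh a\ge0.43a^2$ for $|a|\le1$, we have $\pi_h(\mathbf 0)<0.01$, whereas $\pi_0(\mathbf 0)=0.9$. Suppose that a network has error at most $1/4$ at time $T$. Then the input law for $h=0$ and the input law averaged over the signs must be at total variation distance at least $0.39$. Their chi-square divergence is therefore at least $4\cdot0.39^2>0.6$. With an independent copy $h'$ of $h$, this divergence equals

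$$\mathbb E\,e^{T\,h\cdot h'/r}-1=\cosh^n\Big(\frac{16T}{nr}\Big)-1\le\exp\Big(\frac{128T^2}{nr^2}\Big)-1 .$$

It follows that $T\ge r\sqrt n/17$. ∎

### Relation to previous theoretical work

Covariance bounds under conditioning or external fields are known in the theory of Markov chains as spectral independence [18]. Chen, Liu and Vigoda [19] and Chen and Eldan [20] derived optimal mixing of Gibbs samplers from such bounds. Anari, Jain, Koehler, Pham and Vuong [21] proved conversely that fast relaxation of the Gibbs sampler implies spectral independence. The equivalence of (ii) and (iv) in Theorem 3 is a version of these results for bounded fields. What is new there is the extension to arbitrary networks and to spike input. For ferromagnets, Bauerschmidt and Dagallier [22] used [17] to bound log-Sobolev constants in terms of the susceptibility.

Theorem 1 uses the two-point method of statistics and is related to fluctuation-response inequalities [23]. Proposition 1(b) uses the standard random-sign method from minimax testing. Lemma 1 is a local form of entropic stability, and Lemma 2 follows the localization method of [20]. Bit-flip noise has also been used for sampling on the hypercube by Bach and Saremi [24]. The replacement step in Lemma 3 is the known tensorization of the "less noisy" order of channels (see [25]). Combining it with Lemma 2 lets us work with covariance bounds in a small neighborhood of the evidence. This is essential, because the lower bound says nothing about distant evidence or conditioned distributions.

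The joint law (11) is due to Zhang and De Sa [13], who used it to subsample known factors. Applied to a global selection step, their spectral gap bound is of constant order only when $s$ is of order $rn$. Theorem 2 replaces $n$ by the susceptibility and proves contraction of the divergence. The circuit $C_s$ is also a Poisson analogue of the proximal sampler [26]. Exact sampling from noisy weights is the subject of pseudo-marginal methods [27] and Bernoulli factories [28], and Poisson variability has been proposed as the source of sampling noise in recurrent circuits [29]. We know of no earlier work that gives, for every prior, upper and lower bounds of the form (5) over all architectures.
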